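# Causal Orthogonal Self-Attention: A Sharp Law for Rank Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-head Orthogonal Self-Attention (OSA) preserves the spectrum of the token kernel at every depth, but it is not causal. We determine how much of this guarantee a causal mechanism can keep. Consider $L$ causal layers on $N$ tokens, each of spectral norm at most $1$, in which no token gives itself a weight larger than $a<1$ in absolute value. As $\min\{N,L(1-a^2)\}\to\infty$, we prove that the least possible number of collapsed singular values of the stack is asymptotic to

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\min\left\{N,\frac{L(1-a^2)}{|1-ae^{i\omega}|^2}\right\}d\omega .
$$

The lower bound allows the layers to differ from each other and to depend on the input. After multiplication by the width, it also holds for the Jacobian of any causal network whose layer Jacobians obey the same two constraints. The bound is attained by a causal form of OSA that rotates each token against a single register and runs in linear time.

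## 1 Introduction

Transformers are difficult to train without skip connections. One cause is rank collapse, in which repeated softmax attention drives the token representations towards a rank-one matrix (Dong et al., 2021). This also occurs under causal masks (Wu et al., 2024). Zhang and Martens (2026) address it with Orthogonal Self-Attention (OSA), whose attention matrix is the exponential of a skew-symmetric matrix. They prove that a single-head, attention-only stack with orthogonal value-output weights preserves every eigenvalue of the kernel, and that a suitably initialised head has a well-conditioned Jacobian.

Their construction is limited to non-causal models, and it has no literal causal analogue, because a triangular orthogonal matrix is diagonal (see, e.g., Sengupta et al., 2026, Proposition K.21). For causal models, He et al. (2023) avoid collapse by making the attention matrices telescope to a prescribed Cholesky factor. This holds the product of a token's self-weights fixed as the depth grows. OSA needs no such budget, since its kernel guarantee holds however strongly each layer mixes the tokens.

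In this work, we ask how closely a causal stack can imitate this. We keep one consequence of orthogonality, that no layer expands any direction. We also require every self-weight to be at most $a<1$ in absolute value, which excludes the identity. A determinant calculation then forces one small singular value, while for $a=0$ triangularity forces $\min\{N,L\}$ zeros. We find the correct count for all $0<a<1$, with its leading constant, whenever $\min\{N,L(1-a^2)\}$ is large. To first order, the best stack loses one direction per layer up to depth $N\frac{1-a}{1+a}$. The loss then slows down, and becomes total at depth $N\frac{1+a}{1-a}$.

The closest mathematical precedent we know of is Pták's maximum problem (Pták, 1968; Pták and Young, 1980). It concerns the largest norm of a power of one contraction with bounded spectral radius, and its extremal matrix, the Toeplitz matrix of a Blaschke factor, is also ours. For fixed $a$, the entries of the powers of that matrix have precise asymptotics, with transitions at the same two ratios (Borichev et al., 2021). Those results concern a single repeated matrix. Our main contribution is a lower bound that counts small singular values for arbitrary products of triangular contractions, which need not commute or be translation invariant.

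## 2 Causal Orthogonal Self-Attention

We begin with the construction. Let $X\in\mathbb R^{N\times d}$ have rows $x_1,\dots,x_N$. Fix an angle $\alpha\in(0,\pi/2)$ and put $a=\cos\alpha$. Each token has a unit key $k_n\in\mathbb R^R$, which may be any function of $x_1,\dots,x_n$. Each layer has $R$ registers, stored in $H_n\in\mathbb R^{R\times d}$ and started at $H_0=0$. We define *causal OSA* by

$$
\begin{pmatrix}y_n\\ H_n\end{pmatrix}
=\exp\left[\alpha\begin{pmatrix}0&-k_n^\top\\ k_n&0\end{pmatrix}\right]
\begin{pmatrix}x_n\\ H_{n-1}\end{pmatrix},
$$

or, explicitly,

$$
y_n=a\,x_n-\sin\alpha\;k_n^\top H_{n-1},\qquad
H_n=\big(I-(1-a)k_nk_n^\top\big)H_{n-1}+\sin\alpha\;k_nx_n. \tag{1}
$$

The output is $Y=A(X)X$, where $A(X)$ is lower triangular with diagonal entries $a$. It is the token-to-token block of an orthogonal matrix acting on tokens and registers together. Given the keys, evaluating (1) takes $O(NRd)$ operations and $O(Rd)$ working memory.

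The ingredients of (1) are familiar. The register update is a delta rule (Schlag et al., 2021), and $R=1$, $k_n=1$ gives a normalised all-pass section (Gray and Markel, 1975). Orthogonal realisations of triangular matrices are studied in general by Dewilde and van der Veen (1998).

### 2.1 Kernel Analysis

For any keys, each register can disturb only one direction. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order throughout. The proof of the following statement is in Appendix A.1.

**Theorem 2.1.** *Let $X_l=A_lX_{l-1}O_l$ for $l=1,\dots,L$, where $A_l$ is a causal OSA matrix with $R$ registers and $O_l$ is orthogonal. Put $A=A_L\cdots A_1$ and $\Sigma_l=X_lX_l^\top$. Then $I-A^\top A$ is positive semidefinite with rank at most $RL$. With the convention $\lambda_j=0$ for $j>N$,*

$$
\lambda_{i+RL}(\Sigma_0)\le\lambda_i(\Sigma_L)\le\lambda_i(\Sigma_0).
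$$

One might hope to choose the layers so that they all disturb the same few directions. The next section limits how far this is possible.

## 3 Unavoidable Rank Loss

To treat attention matrices and Jacobians together, we give each token $m$ coordinates.

**Definition 3.1.** *For $0<a<1$, let $\mathcal C(N,m,a)$ be the set of real block lower triangular matrices $T=(T_{ij})_{i,j\le N}$, with $m\times m$ blocks, such that $\|T\|_2\le1$ and $\|T_{nn}\|_2\le a$ for every $n$.*

For $m=1$, this class contains every causal attention matrix with self-weights in $[-a,a]$ that is a block of an orthogonal matrix, regardless of the number of registers or the cost of computing it. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\,d\omega$ and set

$$
\mu=L(1-a^2),\qquad M=\min\{N,\mu\},\qquad r(\omega)=|1-ae^{i\omega}|,\qquad
\Phi=\big\langle\min\{N,\mu/r^2\}\big\rangle .
$$

Our main result is the following lower bound, which we prove in Appendix A.3.

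**Theorem 3.2.** *Let $0<\delta\le\frac1{10}$ and $M\ge2\delta^{-5}$. For any $T_1,\dots,T_L\in\mathcal C(N,m,a)$, the product $T_L\cdots T_1$ has at least $(1-9\delta)\,m\Phi$ singular values that are no larger than*

$$
\exp(-\delta^3M/26).
$$

### 3.1 Damping a Single Layer

The leading constant comes from a sharp inequality for one layer. For $0<\rho<1$, let $T(\rho)$ have blocks $\rho^{i-j}T_{ij}$. This penalises a signal by a factor $\rho$ for each position that it moves. For $\kappa\ge0$, define

$$
\psi_\kappa(B)=\sum_i\big(\sigma_i(B)^2-1+\kappa\big)_+,\qquad
g_\rho(\omega)=\frac{(1-\rho^2)(1-a^2)}{|1-a\rho e^{i\omega}|^2}.
$$

The next theorem bounds how much of the spectrum can escape the penalty. It is an analogue, for triangular matrices, of the subordination theorem of Littlewood (1925). Appendix A.2 contains the proof.

**Theorem 3.3.** *For every $N\ge1$, $T\in\mathcal C(N,m,a)$, $0<\rho<1$ and $\kappa\ge0$,*

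$$
\psi_\kappa\big(T(\rho)\big)\le Nm\,\big\langle(\kappa-g_\rho)_+\big\rangle .
$$

To pass from one layer to a stack, we follow the subspace of inputs that survive all $L$ layers. We measure its volume with exponential weights on a window that slides along the sequence as the depth grows. At each layer, either the subspace already misses many dimensions of the window, or Theorem 3.3 forces it to lose weighted volume. Both effects increase the same potential, whose total increase is controlled by the number of collapsed directions.

### 3.2 Role of the Assumptions

**Remark 3.4.** The norm constraint can be relaxed to $\|T_l\|_2\le1+\varepsilon$ with $\varepsilon L\le\delta^3M/52$. Dividing each layer by $1+\varepsilon$ gives the same count at the threshold $\exp(-\delta^3M/52)$. However, the constraint cannot be dropped. Let $A'$ be a one-register layer with self-weight $a^L$, and take $T_1=a^{1-L}A'$ and $T_2=\dots=T_L=aI$. All self-weights equal $a$, yet the product $A'$ has $N-1$ singular values equal to $1$.

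**Remark 3.5.** If the self-weight constraint holds only on $N'$ consecutive tokens, Theorem 3.2 applies with $N'$ in place of $N$. In particular, the first token may be exempt. Indeed, the inverse of a contiguous diagonal block of an invertible block triangular matrix is a submatrix of the full inverse. The full matrix therefore has at least as many small singular values as the block. The singular case follows by continuity.

## 4 Optimality of a Single Register

Let $A_\star$ be the causal OSA matrix with $R=1$ and $k_n=1$. Its diagonal entries are $a$, and its entries below the diagonal are $-(1-a^2)a^{i-j-1}$. It belongs to $\mathcal C(N,1,a)$ by Theorem 2.1. We need an estimate for its powers that remains uniform as $a\to1$, and we derive one in Appendix A.4.

**Theorem 4.1.** *If $\mu\ge1$, then*

$$
N-\|A_\star^L\|_F^2\le\big(1+600M^{-1/3}\big)\Phi .
$$

Thus the directions that must collapse account for almost all of the energy that this stack loses. This gives the sharp law, as shown in Appendix A.5.

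**Theorem 4.2.** *Fix $\tau\in(0,1)$. As $M\to\infty$, uniformly in $N,L,m$ and $a$,*

$$
\min_{T_1,\dots,T_L\in\mathcal C(N,m,a)}\#\{i:\sigma_i(T_L\cdots T_1)\le\tau\}=(1+o(1))\,m\Phi .
$$

*The choice $T_l=A_\star\otimes I_m$ attains this asymptotic value.*

### 4.1 Depth Analysis

The function $\Phi$ has a closed form, computed in Appendix A.6.

**Theorem 4.3.** *Let $\beta=\frac{1+a}{1-a}$. Then*

$$
\Phi=\begin{cases}L,&L\le N/\beta,\\ (N\omega_1+L\omega_2)/\pi,&N/\beta<L<\beta N,\\ N,&L\ge\beta N,\end{cases}
$$

*where $\omega_1,\omega_2\in(0,\pi)$ satisfy $r(\omega_1)^2=(1-a^2)L/N$ and $r(\omega_2)^2=(1-a^2)N/L$. Moreover, if $\mu/N\to0$ and $(1-a)^2N/\mu\to0$, then*

$$
\Phi\sim\frac2\pi\sqrt{NL(1-a^2)} .
$$

For weak mixing, there is therefore a long range of depths over which the optimal loss grows as $\sqrt L$. When $L=N$, we have $\omega_1=\omega_2=\arccos a$. At a fixed angle $\alpha$, the optimal fraction of collapsed directions is then asymptotically $2\alpha/\pi$.

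### 4.2 Kernel and Jacobian Analysis

Theorem 3.2 holds for every sequence of matrices in the class. It can therefore be applied separately at each input of a nonlinear network, before or after training. Appendix A.7 gives the details.

**Theorem 4.4.** *Let $0<\delta\le\frac1{10}$ and $M\ge2\delta^{-5}$, and fix an input $X_0\in\mathbb R^{N\times d}$.*

1. *Suppose $X_l=A_lX_{l-1}O_l$, with $A_l\in\mathcal C(N,1,a)$ and $O_l$ orthogonal. Then at least $(1-9\delta)\Phi$ eigenvalues of $\Sigma_L$ are at most $\|\Sigma_0\|_2\exp(-\delta^3M/13)$.*
2. *Suppose $X_l=f_l(X_{l-1})$, where the Jacobian of $f_l$ at $X_{l-1}$, ordered by tokens, lies in $\mathcal C(N,d,a)$. Then at least $(1-9\delta)d\Phi$ singular values of the input-output Jacobian are at most $\exp(-\delta^3M/26)$.*

*As $M\to\infty$, the counts $\Phi$ and $d\Phi$ are attained to first order by $X_l=A_\star X_{l-1}O_l$, taking $\Sigma_0=I_N$ (and hence $d\ge N$) in the first case.*

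The second statement covers multiple heads, MLPs and recurrent layers, provided their Jacobians satisfy Definition 3.1. It remains informative when $N\gg d$, where the kernel already has low rank at the input.

## 5 Conclusion

We have determined, to first order, how far spectrum preservation extends to non-expansive causal layers with self-weights bounded by $a<1$. When $M$ is large, about $\Phi$ directions per channel must collapse, and rotating the tokens against one register loses asymptotically no more. Additional memory, input-dependent keys and variation between layers cannot improve the leading term. Our error constants are not optimised, and we do not study the effect of this loss on training. It also remains open to find the corresponding law when each layer may expand by a fixed factor larger than Remark 3.4 permits.

## A Proofs

A *contraction* is a matrix of spectral norm at most $1$, and $B^*$ denotes the conjugate transpose of $B$.

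### A.1 Proof of Theorem 2.1

Freeze the keys of layer $l$ at their realised values. Its final register state is then a linear function of its input, with some matrix $B_l\in\mathbb R^{R\times N}$. Every step of (1) is a rotation, so $A_l^\top A_l+B_l^\top B_l=I$. Telescoping gives

$$
I-A^\top A=\sum_{l=1}^L(A_{l-1}\cdots A_1)^\top B_l^\top B_l\,(A_{l-1}\cdots A_1),
$$

which is positive semidefinite with rank at most $RL$. The matrix $\Sigma_L=A\Sigma_0A^\top$ has the same eigenvalues as $\Sigma_0-\Sigma_0^{1/2}(I-A^\top A)\Sigma_0^{1/2}$. Weyl's inequalities finish the proof. ∎

### A.2 Proof of Theorem 3.3

We use the averaging device from the proof of the Russo–Dye theorem by Harris (1972).

**Lemma A.1.** *For each square complex contraction $Y$, there is a random unitary $U$ such that $\mathbb E F(U)=F(Y)$ for every function $F$ that is holomorphic near the closed spectral-norm unit ball.*

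*Proof.* Take a singular value decomposition $Y=O_1\operatorname{diag}(s_j)O_2$. Form $Y_\zeta$ by replacing each $s_j<1$ with $(s_j+\zeta)/(1+s_j\zeta)$. The map $\zeta\mapsto Y_\zeta$ is holomorphic near the closed unit disc. Its values are contractions on that disc and unitaries on its boundary, and $Y_0=Y$. Take $U=Y_\zeta$ with $\zeta$ uniform on the circle, and apply the mean value property. ∎

We now prove the theorem, writing $\psi=\psi_\kappa$. This function is convex on complex matrices, since

$$
\psi(B)=\max_{0\preceq Q\preceq I}\Big\{\|BQ^{1/2}\|_F^2-(1-\kappa)\operatorname{tr}Q\Big\}. \tag{2}
$$

**Step 1: removing the diagonal.** This is one step of the Schur algorithm. Let $D$ be the block diagonal part of $T$, so that $\|D\|_2\le a$. Put $\Delta_1=(I-D^\top D)^{1/2}$, $\Delta_2=(I-DD^\top)^{1/2}$ and

$$
\mathcal M(Z)=D+\Delta_2Z(I+D^\top Z)^{-1}\Delta_1 .
$$

The matrix $\left(\begin{smallmatrix}D&\Delta_2\\ \Delta_1&-D^\top\end{smallmatrix}\right)$ is orthogonal. With $\xi=(I+D^\top Z)^{-1}\Delta_1x$, it sends $(x,Z\xi)$ to $(\mathcal M(Z)x,\xi)$. Comparing norms shows that, whenever $I+D^\top Z$ is invertible,

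$$
I-\mathcal M(Z)^*\mathcal M(Z)=C^*(I-Z^*Z)C,\qquad C=(I+D^\top Z)^{-1}\Delta_1. \tag{3}
$$

Let $S=\Delta_2^{-1}(T-D)\Delta_1^{-1}$ and $Z=(I-SD^\top)^{-1}S$. Both are strictly block lower triangular. We have $Z=S(I+D^\top Z)$, and so $\mathcal M(Z)=T$. Since $C$ is invertible, (3) shows that $Z$ is a contraction.

Conjugation by $\operatorname{diag}(\rho^nI_m)$ fixes $D$, $\Delta_1$ and $\Delta_2$, which gives $T(\rho)=\mathcal M(Z(\rho))$. The matrix with blocks $z^{i-j-1}Z_{ij}$ is a polynomial in $z$, and it has norm $\|Z\|_2$ when $|z|=1$. By the maximum principle, $Z'=Z(\rho)/\rho$ is a contraction. Let $U$ be the random unitary that Lemma A.1 associates with $Z'$. Jensen's inequality yields

$$
\psi(T(\rho))\le\mathbb E\,\psi(\mathcal M(\rho U)). \tag{4}
$$

**Step 2: exchanging the roles of $D$ and $\rho$.** Fix $U$ and put $Y=D^\top U$. Then $\|Y\|_2\le a$ and $\Delta_1^2=I-YY^*$. Define $f(Y)=(I+\rho Y)^{-1}(\rho I+Y)$ and $C=(I+\rho Y)^{-1}\Delta_1$. Equation (3) and a direct expansion give, respectively,

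$$
I-\mathcal M(\rho U)^*\mathcal M(\rho U)=(1-\rho^2)C^*C,\qquad
I-f(Y)f(Y)^*=(1-\rho^2)CC^* .
$$

Hence $\mathcal M(\rho U)$ and $f(Y)$ have the same singular values.

**Step 3: averaging a second time.** Apply Lemma A.1 to $Y/a$ to obtain a random unitary $V$. Let $\nu_Y$ be the expected counting measure of its eigenangles. The matrix $f(aV)$ is normal, and the scalar function $f$ satisfies $1-|f(ae^{i\omega})|^2=g_\rho(\omega+\pi)$. By Jensen's inequality again,

$$
\psi(f(Y))\le\int\big(\kappa-g_\rho(\omega+\pi)\big)_+\,d\nu_Y(\omega). \tag{5}
$$

Lemma A.1 also gives $\int e^{ik\omega}d\nu_Y=a^{-k}\operatorname{tr}Y^k$ for $k\ge0$. In particular, $\nu_Y$ is weakly continuous in $Y$ and can be averaged over $U$. For $k\ge1$,

$$
\mathbb E\operatorname{tr}\big[(D^\top U)^k\big]=\operatorname{tr}\big[(D^\top Z')^k\big]=0,
$$

because $D^\top Z'$ is strictly block lower triangular. Thus $\mathbb E\nu_Y$ is the uniform measure of mass $Nm$. Averaging (5) and using (4) proves the theorem. ∎

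### A.3 Proof of Theorem 3.2

We first localise Theorem 3.3 to a window of tokens. For a matrix $U$ with $Nm$ rows, $U_n$ denotes the $m$ rows belonging to token $n$.

**Lemma A.2.** *Let $T\in\mathcal C(N,m,a)$, $0<\rho<1$ and $\kappa\ge0$. Let $b\ge1$ be an integer, and let $J$ be an interval of more than $2b$ tokens. Let $W=\operatorname{diag}(w_nI_m)$, where $w_1\ge\dots\ge w_N>0$ and $w_{n+1}=\rho^2w_n$ whenever $n,n+1\in J$. For a real matrix $U$ with $U^\top WU=I$, put*

$$
h_n=m-w_n\|U_n\|_F^2,\qquad \ell=\operatorname{tr}\big[U^\top(W-T^\top WT)U\big],\qquad \theta=\big(b(1-\rho^2)\big)^{-1/2}.
$$

*Then $h_n\ge0$, $\ell\ge0$ and*

$$
\kappa\sum_{n\in J}h_n+\ell\ \ge\ e^{-2\theta}\,(|J|-2b)\,m\,\big\langle\min\{\kappa,g_\rho\}\big\rangle .
$$

*Proof.* The matrix $\tilde U=W^{1/2}U$ has orthonormal columns. Its rows therefore have norm at most $1$, and $h_n\ge0$.

Let $\Pi_n$ project onto the first $n$ tokens, and put $F_n=\Pi_n-T^\top\Pi_nT$. Causality gives $\Pi_nT=\Pi_nT\Pi_n$. Together with $\|T\|_2\le1$, this implies

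$$
F_n=\Pi_nF_n\Pi_n\succeq0,\qquad \Pi_pF_n\Pi_p\preceq F_p\quad(p\le n). \tag{6}
$$

Set $E_n=\operatorname{tr}(U^\top F_nU)\ge0$ and $c_n=w_n-w_{n+1}\ge0$, where $w_{N+1}=0$. Since $W=\sum_nc_n\Pi_n$, we have $\ell=\sum_nc_nE_n\ge0$.

Write $J=\{j_0,\dots,j_1\}$. For $j_0\le n<j_1$ we have $c_n=(1-\rho^2)w_n$. By averaging, there are $p\in\{j_0,\dots,j_0+b-1\}$ and $q\in\{j_1-b,\dots,j_1-1\}$ such that

$$
w_pE_p\le\theta^2\ell,\qquad w_qE_q\le\theta^2\ell .
$$

The interval $K=\{p+1,\dots,q\}\subset J$ has at least $|J|-2b$ tokens. Define

$$
G=\sum_{p<n<q}c_nF_n+w_qF_q .
$$

Then $G=\Pi_qG\Pi_q\succeq0$, and the coefficients in $G$ sum to $w_{p+1}\le w_p$. By (6),

$$
\|G^{1/2}\Pi_qU\|_F^2\le(1+\theta^2)\ell,\qquad \|G^{1/2}\Pi_pU\|_F^2\le w_pE_p\le\theta^2\ell .
$$

The triangle inequality and $\theta+\sqrt{1+\theta^2}\le e^\theta$ now give

$$
\|G^{1/2}(\Pi_q-\Pi_p)U\|_F^2\le e^{2\theta}\ell. \tag{7}
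$$

We can write $G=W'-T^\top W'T$, where the diagonal matrix $W'$ agrees with $W$ on $K$ and vanishes after token $q$. Let $T_K$ and $W_K$ be the principal submatrices on $K$. An input supported on $K$ produces no output before $K$, so the principal submatrix of $G$ on $K$ is

$$
W_K-T_K^\top W_KT_K=W_K^{1/2}\big(I-T_K(\rho)^\top T_K(\rho)\big)W_K^{1/2}.
$$

Let $\tilde U_K$ consist of the rows of $\tilde U$ belonging to $K$. Then (7) reads $\|\tilde U_K\|_F^2-\|T_K(\rho)\tilde U_K\|_F^2\le e^{2\theta}\ell$. Use (2) with $Q=\tilde U_K\tilde U_K^\top$, and apply Theorem 3.3 to $T_K\in\mathcal C(|K|,m,a)$. We obtain

$$
\kappa\|\tilde U_K\|_F^2-e^{2\theta}\ell\le\psi_\kappa(T_K(\rho))\le|K|m\Big(\kappa-\big\langle\min\{\kappa,g_\rho\}\big\rangle\Big).
$$

Finally, $|K|m-\|\tilde U_K\|_F^2=\sum_{n\in K}h_n\le\sum_{n\in J}h_n$. Rearranging and using $e^{2\theta}\ge1$ proves the lemma. ∎

The second lemma collects two scalar estimates.

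**Lemma A.3.** *Let $r_*=\max\{1-a,\sqrt{M/N}\}\le1$. Then $\Phi\ge M/(4\pi r_*)$. Further, for $0<\delta<1$, put $\eta=\delta r_*$, $\rho=e^{-\eta/2}$ and $\kappa=(1-\delta)\eta N/L$. Then*

$$
L\big\langle\min\{\kappa,g_\rho\}\big\rangle\ge(1-\delta)^2\eta\,\Phi .
$$

*Proof.* For $|\omega|\le r_*$ we have $r(\omega)\le1-a+|\omega|\le2r_*$. Since $N\ge M/r_*^2$ and $\mu\ge M$, the integrand of $\Phi$ is at least $M/(4r_*^2)$ on this interval. This proves the first claim.

For the second, let $r_0=\sqrt{\mu/N}$, so that $\min\{N,\mu/r^2\}=\mu/\max\{r_0,r\}^2$. We have

$$
1-\rho^2\ge(1-\delta)\eta,\qquad |1-a\rho e^{i\omega}|\le r+\eta/2,\qquad \eta\le\delta\max\{r_0,r\}.
$$

Therefore

$$
L\min\{\kappa,g_\rho\}\ge\frac{(1-\delta)\eta\mu}{\max\{r_0,r+\eta/2\}^2}\ge\frac{(1-\delta)\eta}{(1+\delta/2)^2}\min\{N,\mu/r^2\}.
$$

Integrate and use $(1+\delta/2)^{-2}\ge1-\delta$. ∎

With these lemmas we can prove the theorem. Take $r_*,\eta,\rho,\kappa$ from Lemma A.3, and set

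$$
v=(1-\delta)N/L,\qquad \Gamma=\delta\eta N,\qquad b=\lceil\delta^2N\rceil .
$$

Note that $\kappa=\eta v$, and that each of $N$, $L$ and $Nr_*$ is at least $M\ge2\delta^{-5}$.

**Step 1: the sliding weights.** For $0\le l\le L$, define $W_l=\operatorname{diag}(w_n^{(l)}I_m)$ by

$$
w_n^{(l)}=\exp\big(-\eta\min\{\delta N,(n-vl)_+\}\big).
$$

These weights lie in $[e^{-\Gamma},1]$. They are non-increasing in $n$ and non-decreasing in $l$. For $l\ge1$, let $J_l$ be the set of integers in $[vl,\,v(l-1)+\delta N]$, which is contained in $\{1,\dots,N\}$. On $J_l$, consecutive weights $w_n^{(l)}$ have ratio $\rho^2$, and $\log(w_n^{(l)}/w_n^{(l-1)})=\kappa$. The quantities in Lemma A.2 satisfy

$$
|J_l|-2b\ge\delta N-\frac NL-2\delta^2N-3\ge(1-4\delta)\delta N,\qquad
\theta^2\le\frac2{\delta^3Nr_*}\le\delta^2. \tag{8}
$$

**Step 2: the potential.** For a matrix $V$ of full column rank, define

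$$
\Psi(V,W)=\log\det W-\log\det(V^\top WV).
$$

Let $\sigma_i$ be the singular values of $T_L\cdots T_1$, and let $k$ of them satisfy $\sigma_i^2>e^{-\Gamma}$. Suppose first that $k\ge1$. Let the columns of $V_0$ be the corresponding right singular vectors, and put $V_l=T_lV_{l-1}$. Since $V_L$ has rank $k$, so does every $V_l$.

If $[Q,Q_\perp]$ is an orthogonal matrix and $Q$ has $k$ columns, Jacobi's complementary minor identity gives

$$
\Psi(Q,W_l)=-\log\det(Q_\perp^\top W_l^{-1}Q_\perp)\in[-\Gamma(Nm-k),\,0],
$$

where an empty determinant is $1$. This applies to $V_0$, and to the factor $Q$ in $V_L=Q\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Hence

$$
\Psi(V_L,W_L)-\Psi(V_0,W_0)\le\sum_{i\le k}\log\sigma_i^{-2}+\Gamma(Nm-k)=\sum_{i=1}^{Nm}\min\{\Gamma,\log\sigma_i^{-2}\}. \tag{9}
$$

**Step 3: the increase at one layer.** Fix $l\ge1$ and put $U=V_{l-1}(V_{l-1}^\top W_lV_{l-1})^{-1/2}$. Define $h_n$ and $\ell$ as in Lemma A.2, with $T=T_l$ and $W=W_l$.

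By the Cauchy–Binet formula, $\log\det(V_{l-1}^\top WV_{l-1})$ is a log-sum-exp of affine functions of $(\log w_n)_n$. Thus $\Psi(V_{l-1},W)$ is concave in these variables. Its partial derivatives at $W_l$ are the numbers $h_n$, so

$$
\Psi(V_{l-1},W_l)-\Psi(V_{l-1},W_{l-1})\ge\sum_nh_n\log\frac{w_n^{(l)}}{w_n^{(l-1)}}\ge\kappa\sum_{n\in J_l}h_n .
$$

The inequality $-\log x\ge1-x$, applied to eigenvalues, gives

$$
\Psi(V_l,W_l)-\Psi(V_{l-1},W_l)=-\log\det(U^\top T_l^\top W_lT_lU)\ge\ell .
$$

Add these two bounds, apply Lemma A.2, and sum over $l$. By (8), (9) and Lemma A.3,

$$
\sum_{i=1}^{Nm}\min\{\Gamma,\log\sigma_i^{-2}\}\ge e^{-2\delta}(1-4\delta)(1-\delta)^2\,\Gamma m\Phi\ge(1-8\delta)\,\Gamma m\Phi. \tag{10}
$$

If $k=0$, then (10) holds as well, because $\Phi\le N$.

**Step 4: counting.** Let $n_0$ be the number of indices with $\log\sigma_i^{-2}\ge\delta\Gamma\Phi/N$. The left side of (10) is at most $\Gamma n_0+\delta\Gamma m\Phi$, so $n_0\ge(1-9\delta)m\Phi$. By Lemma A.3,

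$$
\delta\Gamma\Phi/N=\delta^3r_*\Phi\ge\delta^3M/(4\pi).
$$

Each of these $n_0$ singular values is therefore at most $\exp(-\delta^3M/(8\pi))$. Since $8\pi<26$, the proof is complete. ∎

### A.4 Proof of Theorem 4.1

The matrix $A_\star$ is the lower triangular Toeplitz matrix of $\varphi(z)=(a-z)/(1-az)$. On the unit circle, $|\varphi|=1$, and the argument of $\varphi(e^{i\omega})$ has derivative

$$
P(\omega)=\frac{1-a^2}{r(\omega)^2},\qquad\text{with }\langle P\rangle=1 .
$$

Write $\varphi(z)^L=\sum_{k\ge0}\gamma_kz^k$. Then $\sum_k\gamma_k^2=1$, and $\gamma_k$ appears $(N-k)_+$ times in $A_\star^L$. Consequently,

$$
\mathcal E:=N-\|A_\star^L\|_F^2=\sum_k\min\{k,N\}\,\gamma_k^2 .
$$

Expanding a product of cosines and using $\int_{\mathbb R}\frac{1-\cos xt}{\pi t^2}dt=|x|$ gives

$$
\min\{x,N\}=\int_{\mathbb R}(1-\cos xt)\frac{1-\cos Nt}{\pi t^2}\,dt\qquad(x\ge0). \tag{11}
$$

Put $\vartheta(\omega,t)=L\int_0^tP(\omega+u)\,du$. Parseval's identity gives $\sum_k\gamma_k^2\cos kt=\langle\cos\vartheta(\cdot,t)\rangle$. Applying (11) and Tonelli's theorem to both $\mathcal E$ and $\Phi=\langle\min\{N,LP\}\rangle$, we find $\mathcal E-\Phi=\langle\epsilon\rangle$, where

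$$
\epsilon(\omega)=\int_{\mathbb R}\big[\cos(tLP(\omega))-\cos\vartheta(\omega,t)\big]\frac{1-\cos Nt}{\pi t^2}\,dt .
$$

We always have $|\epsilon|\le2N$. For a second bound, fix $\omega$ and write $r=r(\omega)$ and $t_0=r^{3/2}/(4\sqrt\mu)$. Since $r\le2$ and $\mu\ge1$, we have $t_0\le r/2$. The function $r(\cdot)$ is $1$-Lipschitz, so $|LP'|\le16\mu/r^3$ within distance $t_0$ of $\omega$. It follows that

$$
|\vartheta(\omega,t)-tLP(\omega)|\le8\mu t^2/r^3\qquad(|t|\le t_0).
$$

Splitting the integral at $|t|=t_0$ yields

$$
|\epsilon(\omega)|\le\frac{32\mu t_0}{\pi r^3}+\frac8{\pi t_0}\le13\sqrt\mu\,r^{-3/2}.
$$

Next, $r^2=(1-a)^2+4a\sin^2(\omega/2)\ge\sin^2(\omega/2)$, so $r\ge|\omega|/\pi$ on $[-\pi,\pi]$. Splitting the following integral at $x=\mu^{1/3}N^{-2/3}$ gives

$$
|\mathcal E-\Phi|\le\int_0^\infty\min\{2N,\,13\sqrt\mu\,x^{-3/2}\}\,dx\le28(N\mu)^{1/3}. \tag{12}
$$

We convert this to a relative bound in three cases.

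1. If $\mu\ge4N$, then $\Phi=N\ge\mathcal E$.
2. If $\mu\le N(1-a)^2$, then $\Phi=L$, and $\mathcal E\le L$ by Theorem 2.1.
3. Otherwise, $\mu\le4M$ and $r_*=\sqrt{M/N}$, so Lemma A.3 gives $\Phi\ge\sqrt{NM}/(4\pi)$. By (12) and $N\ge M$,

$$
\frac{\mathcal E-\Phi}{\Phi}\le112\pi\cdot4^{1/3}(NM)^{-1/6}\le600M^{-1/3}.
$$

The theorem holds in each case. ∎

### A.5 Proof of Theorem 4.2

Fix $0<\delta\le\frac1{10}$. For sufficiently large $M$, depending only on $\delta$ and $\tau$, Theorem 3.2 gives the lower bound $(1-9\delta)m\Phi$.

For the upper bound, let $\sigma_i\le1$ be the singular values of $A_\star^L$, and let $n_0$ of them satisfy $\sigma_i^2\le\delta$. For sufficiently large $M$, Theorems 3.2 and 4.1 give

$$
n_0\ge(1-9\delta)\Phi,\qquad \sum_i(1-\sigma_i^2)\le(1+\delta)\Phi .
$$

These $n_0$ singular values contribute at least $(1-\delta)n_0\ge(1-10\delta)\Phi$ to the sum. Hence $n_0\le\frac{1+\delta}{1-\delta}\Phi$, and all other singular values together contribute at most $11\delta\Phi$. Therefore

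$$
\#\{i:\sigma_i\le\tau\}\le\left(\frac{1+\delta}{1-\delta}+\frac{11\delta}{1-\tau^2}\right)\Phi .
$$

Tensoring with $I_m$ multiplies this count by $m$. Since $\delta$ was arbitrary, the result follows. ∎

### A.6 Proof of Theorem 4.3

The function $P$ of Appendix A.4 has mean $1$ and range $[1/\beta,\beta]$. This gives the first and third cases.

In the middle case, $LP\ge N$ exactly when $|\omega|\le\omega_1$, and this arc contributes $N\omega_1/\pi$ to $\Phi$. The map $\varphi$ is an involution of the circle with $|\varphi'|=P$. By the chain rule, it maps the remaining arc $\{P<N/L\}$ onto $\{P>L/N\}=\{|\omega|<\omega_2\}$. The integral of $P$ over the remaining arc is the length $2\omega_2$ of its image, so that arc contributes $L\omega_2/\pi$.

For the last claim, put $r_0=\sqrt{\mu/N}$ and substitute $\omega=r_0x$. The hypotheses give $a\to1$ and $r(r_0x)/r_0\to|x|$. The bound $r\ge|\omega|/\pi$ justifies dominated convergence, and

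$$
\frac{\Phi}{Nr_0}\to\frac1{2\pi}\int_{\mathbb R}\min\{1,x^{-2}\}\,dx=\frac2\pi .
$$

Since $Nr_0=\sqrt{NL(1-a^2)}$, this is the stated asymptotic. ∎

### A.7 Proof of Theorem 4.4

In the first case, $\Sigma_L=A\Sigma_0A^\top\preceq\|\Sigma_0\|_2AA^\top$ with $A=A_L\cdots A_1$, and we apply Theorem 3.2 with $m=1$. In the second case, the chain rule expresses the Jacobian as a product of $L$ members of $\mathcal C(N,d,a)$, and we apply Theorem 3.2 with $m=d$.

For the stack $X_l=A_\star X_{l-1}O_l$, the Jacobian has the same singular values as $A_\star^L\otimes I_d$. If $\Sigma_0=I_N$, the eigenvalues of $\Sigma_L$ are $\sigma_i(A_\star^L)^2$. Theorem 4.2 gives the matching upper bounds. ∎
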